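# Contractual Reinforcement Learning, Simplified: Asking the Agent for the Odds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, Wang, Wang and Xu give $\tilde O(\sqrt T)$ regret bounds for a principal who learns contracts in an unknown Markov decision process against a far-sighted agent with known costs. We give a short, self-contained proof of these bounds with a simpler algorithm. Bisection on the scale of a contract reveals the advantage function of every policy. Each episode then gives an estimate of the value of every contract, so the principal can choose the empirical best. The regret is $\tilde O(\eta H^2S\sqrt T)$ plus a warm start logarithmic in $T$, where $\eta$ is the payment cap. On each fixed instance it is $O(\log T)$. The proof needs no hyperplane search, optimism or inducibility assumption. We also show by example that the original value-iteration solver has to be replaced, and that the first original bound cannot hold uniformly in $\eta$.

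## 1 Introduction

> *"The old-established way of measuring a person's belief is to propose a bet, and see what are the lowest odds which he will accept."*
>
> — F. P. Ramsey, *Truth and Probability*, 1926.

A platform that pays for results often knows less about the work than the people it pays. Their choices under different contracts tell it something about the environment, and they do so without sampling noise. Wu et al. [12] model this situation as *contractual reinforcement learning*. A principal (she) pays an informed agent (he) for the state transitions of a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Their main result [12, Theorem 3] bounds her regret over $T$ episodes by
$$\tilde O\big((SA^{-1/2}+\kappa^{-1/2})H^2\sqrt T\big)\quad\text{and}\quad \tilde O\big((H^2SA^{-1/2}+\eta\lambda_s^{1-H}\kappa^{-1/2})\sqrt T\big).\tag{1.1}$$
The first bound is for a solver that enumerates policies, and the second for one that takes polynomial time per episode. Here $\kappa$ and $\lambda_s$ are mixing and inducibility constants. The statement suppresses problem-specific constants and takes $T$ large enough to absorb the logarithmic terms.

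**Contributions.** On the conceptual side, we show that a short search turns the problem into one with full information. The agent's responses determine all advantage functions, and a trajectory corrected by advantages is an unbiased sample of the value of any policy. No further exploration is needed.

On the technical side, six short lemmas replace the eleven lemmas and five propositions of [12, Appendices D and E]; see Table 1. Section 3 treats a single decision and Section 4 the MDP. Theorem 1 and its corollary give both bounds in (1.1) for large $T$, including the guarantee of polynomial time per episode. These results are for our algorithm, not for the two solvers of [12]. The end of Section 4 explains this difference and says what holds uniformly over instances.

*Table 1: The two proofs.*

| Task | Wu et al. [12] | This paper |
|---|---|---|
| Search | Random lines and simplices, surface volumes, determinants | Bisection along a ray |
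| Estimation | Visit counts, bonuses, optimism, simulation lemma | One martingale bound |
| Incentives | Margins under two inducibility assumptions | A $1/T$ share of the profit |

**Related Work.** We know of no other proof of the theorem of [12]. We keep its model and its plan of searching first and learning afterwards. Sampling to find best-response regions of large volume goes back to Letchford et al. [9].

The closest method is that of Zuo [13] for one-step contracts. That paper estimates costs from sampled outcomes by Myerson's lemma [10], solves relaxed linear programs, and repairs the incentives as in Dütting et al. [4]. Our Lemma 1 uses Myerson's argument in the other direction, from known costs to expected payments. Our Lemma 6 is the repair of [4], which Bollini et al. [3] have also extended to MDPs.

Batra [2] shows that, in discounted MDPs, the optimal actions for all rewards determine the advantages of every policy. Lemmas 3 and 4 are a counterpart with finitely many queries and bounded nonnegative payments. The identity (2.1) is the return decomposition of Pan and Schölkopf [11], and its expectation is the performance difference lemma [8]. Fast rates for following the leader on a polytope appear in Huang et al. [6]. The distinction between backward induction and commitment is discussed in [3, 7], and optimal Markov contracts are NP-hard to approximate in general [3, Theorem 3.2].

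## 2 Problem Formulation

### 2.1 The Principal-Agent Markov Decision Process

There are $S$ states and $A\ge2$ actions. An episode starts at $s_1\sim P_0$. At step $h\in[H]$ the agent takes an action $a_h$ at cost $c_h(s_h,a_h)\in[0,1]$, and the next state is $s_{h+1}\sim P_h(s_h,a_h)$. The principal receives $\iota_h(s_h,s_{h+1})\in[0,1]$, pays $x_h(s_h,s_{h+1})\ge0$, and observes the states and the action. As in [12, Appendix B.2], the reward is a fixed function of the transition.

Let $E$ be the set of transitions $(h,s,s')$ and let $d=|E|=HS^2$. We regard $\iota$ and the contract $x$ as vectors in $\mathbb R^E$, and write $x_h(s)$ for $x_h(s,\cdot)$. The set $\Pi$ of deterministic Markov policies has $A^{HS}$ elements.

### 2.2 The Optimal Contract Policy

Under contract $x$ and policy $\pi$, let $U^{x,\pi}$ be the agent's expected total payment minus cost. Let $V^{x,\pi}$ be the principal's expected total reward minus payment. A *best response* to $x$ is a policy maximizing $U^{x,\pi}$. For a cap $\eta\ge1$, put $\mathcal X=[0,\eta]^E$ and
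$$V^*=\max\{V^{x,\pi}: x\in\mathcal X,\ \pi\text{ is a best response to }x\}.$$
We call a maximizer $(\pi,x)$ an *optimal pair*.

**Value Decomposition.** Fix $\pi\in\Pi$, a payoff $z\in\mathbb R^E$ and a cost function $k\in\{0,c\}$. Starting from $J_{H+1}=0$, define
$$Q_h(s,a)=P_h(s,a)\cdot[z_h(s)+J_{h+1}]-k_h(s,a),\qquad J_h(s)=Q_h(s,\pi_h(s)).$$
The *advantage* is $D_h^{\pi,z,k}(s,a)=Q_h(s,a)-J_h(s)$. The value $P_0\cdot J_1$ equals $U^{x,\pi}$ when $(z,k)=(x,c)$, and $V^{x,\pi}$ when $(z,k)=(\iota-x,0)$.

On any trajectory, write $R_h=z_h(s_h,s_{h+1})-k_h(s_h,a_h)$. Telescoping gives
$$\sum_{h=1}^H\big[R_h-D_h^{\pi,z,k}(s_h,a_h)\big]-P_0\cdot J_1=\big[J_1(s_1)-P_0\cdot J_1\big]+\sum_{h=1}^H\big[R_h+J_{h+1}(s_{h+1})-Q_h(s_h,a_h)\big].\tag{2.1}$$
The $H+1$ brackets on the right are martingale differences, *however the actions are chosen*. Taking expectations under another policy $\pi'$ gives
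$$U^{x,\pi'}-U^{x,\pi}=\mathbb E_{\pi'}\sum_{h=1}^H D_h^{\pi,x,c}(s_h,a_h).\tag{2.2}$$

### 2.3 The Contractual Reinforcement Learning Problem

The principal knows $c$, but not $P$ or $\iota$. In episode $t$ she posts $x^t$, and the agent plays a best response $\pi^t$, breaking ties in any way. Her regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V^*-V^{x^t,\pi^t}\big).$$
We use the following hypotheses of [12, Theorem 3].

**Assumption 1 (Cost Gap).** There is $\theta>0$ such that $|c_h(s,a)-c_h(s,b)|\ge\theta$ for all $h,s$ and $a\ne b$.

**Assumption 2 (Volume).** Let $\mathcal Y=\{y\in\mathbb R_+^S:\|y\|_1=B\}$. For all $h,s,a$, a uniform $y\in\mathcal Y$ makes $a$ a maximizer of $b\mapsto P_h(s,b)\cdot y-c_h(s,b)$ with probability at least $\varsigma$. The constants $B,\varsigma>0$ are known.

**Assumption 3 (Mixing).** Every entry of $P_0$ and of each $P_h(s,a)$ is at least $\kappa>0$.

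These are Assumptions 4, 3 and 5 of [12], where $B$ is normalized to $1$. The bound on $P_0$ is their Assumption 6 at $h=1$, after replacing $\kappa$ by $\min\{\kappa,2\kappa_0\}$ with their constant $\kappa_0$. For us $\kappa$ affects only the warm start.

Under Assumption 3, every policy reaches every pair $(h,s)$ with probability at least $\kappa$. By (2.2), $\pi$ is therefore a best response to $x$ if and only if $D^{\pi,x,c}\le0$ everywhere. In particular, a best response is optimal from every $(h,s)$.

Our search contracts pay at most $B+\max c$ per step. Those of [12] add $H\kappa_0^{-1}\max c$ to a point of $\mathcal Y$, so any cap that admits their search admits ours. All our later contracts lie in $\mathcal X$.

## 3 Warm-up: Searching in the Contractual Bandit Problem

We first consider a single decision and drop $h,s$ from the notation. Let $o$ be the cheapest action, and let $v(a)$ be the expected payment for $a$ minus that for $o$ under some contract. If the principal divides the contract by a growing number $u$, the agent moves to cheaper actions and ends at $o$. Each switch happens when the payment he gives up equals the cost he saves. The costs are known, so the switching points determine $v$ at the initial action.

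**Lemma 1 (Ray Search).** *Let $v$ be an unknown function on actions with $v(o)=0$ and $v\le B+1$. Suppose a query $u\ge1$ returns a maximizer of $v(\cdot)/u-c(\cdot)$, and the query $u=1$ has returned $a$. For any $\xi\in(0,1)$, one can compute $\hat v\in[v(a)-\xi,v(a)]$ with $O\big(A\log\frac{B+2}{\theta\xi}\big)$ further queries.*

For a contract $y$ we have $v(a)=[P(a)-P(o)]\cdot y$, which is linear in $y$. Finite differences thus recover $P(a)-P(o)$, provided the agent keeps playing $a$ when $y$ is perturbed. The next lemma supplies such a $y$. Put
$$\gamma=\frac{\varsigma\theta}{4SA}.$$

**Lemma 2 (Margin).** *For each action $a$, with probability at least $\varsigma/2$ over a uniform $y\in\mathcal Y$, the agent prefers $a$ to every other action by more than $\gamma$.*

Both proofs are in Appendix A.

## 4 The Regret of Contractual Reinforcement Learning

Let $o$ now be the policy that always takes the cheapest action. For $e\in E$, let $q_h(s,a)(e)$ be the probability of traversing $e$ when starting from $s$ at step $h$, playing $a$, and following $o$ afterwards. The search will learn the vectors
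$$\ell_h(s,a)=q_h(s,a)-q_h(s,o_h(s))\in\mathbb R^E.$$
Their entries at $(h,s,\cdot)$ are the one-step differences learned in [12]. The later entries describe how future payments affect the present choice.

Given estimates $\hat\ell$ and any $\pi,z,k$, compute for $h=H,\dots,1$
$$\begin{aligned}\hat G_h(s,a)&=\hat\ell_h(s,a)\cdot(z+\hat g_{>h})-k_h(s,a),\\ \hat g_h(s)&=\hat G_h(s,\pi_h(s)),\\ \hat D_h^{\pi,z,k}(s,a)&=\hat G_h(s,a)-\hat g_h(s).\end{aligned}\tag{4.1}$$
Here $\hat g_{>h}\in\mathbb R^E$ has entry $\hat g_j(s)$ at $(j,s,s')$ if $j>h$, and $0$ otherwise. For fixed $\pi$ and $k$, the result is affine in $z$.

> **Algorithm 1: Search, then Follow the Leader**
>
> 1. Run the warm start of Lemma 3 with $\varepsilon=(4^{H+1}H\eta T^2)^{-1}$, obtaining $\iota$ and $\hat\ell$.
> 2. In each later episode $t+1$, choose $(\pi,x)\in\Pi\times\mathcal X$ to maximize
> $$\hat V_t(\pi,x)=\frac1t\sum_{\tau=1}^t\sum_{h=1}^H\Big[(\iota-x)_h(s_h^\tau,s_{h+1}^\tau)-\hat D_h^{\pi,\iota-x,0}(s_h^\tau,a_h^\tau)\Big]$$
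> subject to $\hat D^{\pi,x,c}\le T^{-2}$ everywhere. Post the contract $x+(\iota-x)/T$.

Like the first solver of [12], Step 2 solves one linear program per policy. Each program has $d$ variables and $HSA+2d$ constraints.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $L=\ln(4\cdot2^{d}A^{HS}T/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{Reg}(T)\le16\eta\sqrt{H^3L\min\{T,CL\}}+(B+2)HT_1+6H,\tag{4.2}$$
*where $C$ depends on the instance but not on $T$ or $\delta$, and*
$$T_1=O\Big(\big[\kappa^{-1}H^2S^3(\varsigma^{-1}+A^2H)+\kappa^{-2}\big]\log\frac{(B+2)\eta HSAT}{\varsigma\theta\delta}\Big).$$
*In particular, the first term of (4.2) is $\tilde O(\eta H^2S\sqrt T)$ uniformly over instances.*

**Corollary 1.1.** *On each instance, the regret is $O(\log(T/\delta))$ with probability at least $1-\delta$. Hence both bounds in (1.1) hold as printed for all sufficiently large $T$. The same is true of a variant that solves at most one linear program per episode. For that variant, (4.2) holds with its first term multiplied by $4$ and with $4H\max\{T_1,A^{HS}\}$ added.*

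We now state the three components of the proof. The details are in Appendix B.

**Learning the Advantages.** If the principal refunds the cheapest cost and offers only a small bonus at later steps, the agent follows $o$ at those steps. His present choice is then a single decision of the kind treated in Section 3.

**Lemma 3 (Warm Start).** *For the $\varepsilon$ of Algorithm 1, there is a procedure that returns $\iota$ and vectors with $\|\hat\ell_h(s,a)-\ell_h(s,a)\|_1\le\varepsilon$ for all $h,s,a$. It pays at most $B+\max c$ per step. With probability at least $1-\delta/2$ it ends within $T_1$ episodes.*

**Lemma 4 (All Advantages).** *With these estimates, $|\hat D^{\pi,z,k}-D^{\pi,z,k}|\le T^{-2}$ everywhere, for all $\pi\in\Pi$, $k\in\{0,c\}$ and $\|z\|_\infty\le\eta$.*

**Evaluating All Contracts at Once.** Let $\operatorname{err}_t(\pi,z)$ be the left side of (2.1) with $k=0$, averaged over the first $t$ episodes. It is linear in $z$. By Lemma 4,
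$$\big|\hat V_t(\pi,x)-V^{x,\pi}-\operatorname{err}_t(\pi,\iota-x)\big|\le H/T^2\qquad(\pi\in\Pi,\ x\in\mathcal X).\tag{4.3}$$

**Lemma 5 (Full Information).** *Let $\beta_t=4\sqrt{H^3L/t}$. With probability at least $1-\delta/2$, we have $|\operatorname{err}_t(\pi,z)|\le\beta_t\|z\|_\infty$ for all $t\le T$, $\pi\in\Pi$ and $z\in\mathbb R^E$.*

**Repairing the Incentives.** The agent need not play the policy chosen in Step 2. His share of the profit ensures that any deviation costs the principal little.

**Lemma 6 (Profit Sharing, after [4]).** *Let $x\in\mathcal X$ and suppose $D^{\pi,x,c}\le2T^{-2}$ everywhere. Then $x'=x+(\iota-x)/T$ lies in $\mathcal X$, and every best response $\pi'$ to $x'$ satisfies $V^{x',\pi'}\ge V^{x,\pi}-3H/T$.*

**Relation to the Original Statement.** We have changed the algorithm. For the second solver of [12] a change is necessary, because it relies on a backward recursion [12, Theorem 1] that need not attain $V^*$.

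**Proposition 1.** *There is an instance with $H=S=A=2$ and $\eta=1$, satisfying Assumptions 1–3 and stepwise inducibility [12, Assumption 8], on which that recursion loses at least $3/40$ per episode even with exact parameters.*

The threshold on $T$ in Corollary 1.1 depends on the instance through $C$, and for the variant also on $A^{HS}$. For a comparison uniform over instances, note that both regret calculations in [12, Appendix E.1] contain the term $H^2S\sqrt{AT}$. The exponent of $A$ changes sign only in their last lines, evidently by misprint. Up to logarithms, our uniform leading term is at most that single term whenever $\eta=O(\sqrt A)$, and so whenever $\eta$ counts as a constant. For larger $\eta$ we do not claim (1.1) uniformly. Its first bound, which does not involve $\eta$, cannot hold uniformly in $\eta$ with either exponent.

**Proposition 2.** *Let $S$ be large and $T\ge S^3$. For every algorithm there is an instance with $H=1$, $A=2$, $B=S$, $\eta=\kappa^{-1}=S^2$, and $\theta,\varsigma,\lambda_s$ bounded below by absolute constants, on which $\operatorname{Reg}(T)\ge S^{3/2}\sqrt T/640$ with probability at least $1/7$.*

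On these instances the first bound in (1.1) reads $\tilde O(S\sqrt T)$. The two propositions are proved in Appendix C and are not used for Theorem 1.

## 5 Conclusion

With known costs, the agent's choices reveal the advantages of all policies in logarithmically many episodes. What remains is to estimate a mean under full information. Our variant with polynomial time per episode pays an additive term exponential in $HS$. It would be useful to identify classes of instances on which this term can be removed, and to decide whether the volume assumption can be dropped.

## A Proofs in Section 3

**Proof of Lemma 1.** If queries $u<u'$ return $b$ and $b'$, the two optimality conditions give
$$u\,[c(b)-c(b')]\le v(b)-v(b')\le u'\,[c(b)-c(b')].\tag{A.1}$$
In particular $c(b)\ge c(b')$.

First query $u=(B+2)/\theta$. The answer is $o$, because $v/u<\theta$. Then work in rounds. In each round, query the midpoint of every interval between neighbouring queries whose answers differ. Costs are distinct and nonincreasing in $u$, so there are fewer than $A$ such intervals. After $\lceil\log_2\frac{B+2}{\theta\xi}\rceil$ rounds, each has length at most $\xi$.

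Let $1=u_0<\dots<u_n$ be the queries, with answers $a=b_0,\dots,b_n=o$. Set
$$\hat v=\sum_{i<n}u_i\,[c(b_i)-c(b_{i+1})].$$
Summing (A.1) over neighbouring queries gives $0\le v(a)-\hat v\le\xi\,[c(a)-c(o)]\le\xi$. ∎

**Proof of Lemma 2.** Fix $b\ne a$. Put $f(y)=|[P(a)-P(b)]\cdot y|$ and $m=|c(a)-c(b)|\ge\theta$. If the utilities of $a$ and $b$ differ by at most $\gamma$, then $|f(y)-m|\le\gamma$.

Shrink $\mathcal Y$ towards its centre by the factor $\rho=1-2\gamma/\theta$. Since $f$ vanishes at the centre, this multiplies $f$ by $\rho$. Since $\rho(m+\gamma)<m-\gamma$, it maps $\{f\le m+\gamma\}$ into $\{f<m-\gamma\}$. Volumes are multiplied by $\rho^{S-1}$, so
$$\Pr\big[|f-m|\le\gamma\big]\le1-\rho^{S-1}\le\frac{2S\gamma}{\theta}=\frac{\varsigma}{2A}.$$
The action $a$ is optimal with probability at least $\varsigma$. Removing these events for all $b\ne a$ leaves probability at least $\varsigma/2$. ∎

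## B Proofs in Section 4

We use three standard facts. The third is needed only to improve $T$ to $\min\{T,CL\}$ in (4.2).

- *Chernoff.* If each trial succeeds with conditional probability at least $\kappa$, then $\lceil8n/\kappa\rceil$ trials contain fewer than $n$ successes with probability at most $e^{-n}$.
- *Azuma* [1]. A sum of $n$ martingale differences, each at most $b$ in absolute value, exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2nb^2)}$.
- *Hoffman* [5]. For a feasible finite system of linear inequalities $Mx\le b$, there is a constant $K$ such that every $x$ lies within $\ell_\infty$-distance $K\|(Mx-b)_+\|_\infty$ of a solution.

### B.1 Learning the Advantages

**Proof of Lemma 3.** Let $w$ be the contract that pays $c_j(s',o_j(s'))$ on every transition out of $(j,s')$, for all $j,s'$. We treat each pair $(h,s)$ in turn.

*Queries.* Regard $y\in\mathcal Y$ as a vector in $\mathbb R^E$ supported on $(h,s,\cdot)$, and let
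$$Z(y)=\{y\}\cup\{y+\gamma\mathbf 1_e:e\in E\}.$$
To query $z\in Z(y)$ at scale $u\ge1$, post $w+z/u$ until an episode visits $(h,s)$, and record the action taken there. Since $\gamma<\theta$, payments are at most $B+\max c$.

From any state after step $h$, following $o$ gives the agent utility at least $0$. Starting with another action gives at most $\gamma-\theta<0$. He therefore follows $o$ after step $h$, and the recorded action maximizes
$$\ell_h(s,a)\cdot z/u-c_h(s,a).$$
This is the setting of Lemma 1, with $v(a)=\ell_h(s,a)\cdot z\le B+1$.

*Procedure.* Draw uniform points $y\in\mathcal Y$, and for each one query all of $Z(y)$ at $u=1$. Call $y$ an *anchor* for $a$ if all $d+1$ answers are $a$. Stop drawing when every action has an anchor.

For each $a$, take one anchor $y$ and apply Lemma 1 with $\xi=\gamma\varepsilon/d$ to every $z\in Z(y)$, obtaining $\hat v_z$. Set
$$\hat\ell_h(s,a)(e)=(\hat v_{y+\gamma\mathbf 1_e}-\hat v_y)/\gamma.$$
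Each entry has error at most $\xi/\gamma=\varepsilon/d$, as required. After treating all $(h,s)$, post the zero contract until every transition has occurred. This reveals $\iota$.

*Duration.* Each entry of $\ell_h(s,a)-\ell_h(s,b)$ is a difference of two probabilities. Adding $\gamma\mathbf 1_e$ therefore changes the comparison between $a$ and $b$ by at most $\gamma$. By Lemma 2, each draw is an anchor for $a$ with probability at least $\varsigma/2$.

Except with probability $\delta/6$, then, $m=\lceil2\varsigma^{-1}\ln(6HSA/\delta)\rceil$ draws suffice at every $(h,s)$. In that case the number of queries is at most an integer $n\ge m$ with
$$n=O\Big(HSd\,\Big[m+A^2\log\frac{B+2}{\theta\xi}\Big]\Big).$$
Each episode answers the pending query with conditional probability at least $\kappa$. So the first $n$ queries take at most $\lceil8n/\kappa\rceil$ episodes, except with probability $e^{-n}\le\delta/6$.

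Finally, each transition occurs with probability at least $\kappa^2$ per episode. The last stage thus takes at most $\lceil\kappa^{-2}\ln(6d/\delta)\rceil$ episodes, except with probability $\delta/6$. Substituting $\xi$ and $\varepsilon$ gives $T_1$. ∎

**Proof of Lemma 4.** Fix $\pi,z,k$, and take $Q,J$ from Section 2.2. Define
$$G_h(s,a)=[P_h(s,a)-P_h(s,o_h(s))]\cdot[z_h(s)+J_{h+1}]-k_h(s,a),\qquad g_h(s)=G_h(s,\pi_h(s)).$$
Then $D_h(s,a)=G_h(s,a)-g_h(s)$, and
$$J_h(s)=g_h(s)+P_h(s,o_h(s))\cdot[z_h(s)+J_{h+1}].\tag{B.1}$$
By (B.1), $J$ is also the value function of the policy $o$ when transition $(h,s,s')$ pays $z_h(s,s')+g_h(s)$ and there are no costs. Hence
$$G_h(s,a)=\ell_h(s,a)\cdot(z+g_{>h})-k_h(s,a).$$
That is, (4.1) is exact when $\hat\ell=\ell$.

For the error, subtract this from (4.1):
$$\hat G_h-G_h=(\hat\ell_h-\ell_h)\cdot(z+g_{>h})+\hat\ell_h\cdot(\hat g_{>h}-g_{>h}).$$
Since $|J_h|\le2\eta(H-h+1)$, (B.1) gives $\|z+g_{>h}\|_\infty\le5H\eta$. On each later step, $\ell_h(s,a)$ is a difference of two probability vectors, so $\hat\ell_h(s,a)$ has $\ell_1$-norm at most $3$ on that step. Thus $\alpha_h=\max_{s,a}|\hat G_h(s,a)-G_h(s,a)|$ satisfies
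$$\alpha_h\le5H\eta\varepsilon+3\sum_{j>h}\alpha_j.$$
Backward induction gives $\alpha_h\le4^{H-h}\cdot5H\eta\varepsilon$. Therefore $|\hat D_h-D_h|\le2\alpha_h\le4^{H+1}H\eta\varepsilon=T^{-2}$. ∎

### B.2 Evaluating and Repairing Contracts

**Proof of Lemma 5.** Fix $t$, $\pi$ and $z\in\{-1,1\}^E$. By (2.1), $t\cdot\operatorname{err}_t(\pi,z)$ is a sum of $t(H+1)\le2tH$ martingale differences, each at most $2H$ in absolute value. Azuma's inequality gives
$$\Pr\big[|\operatorname{err}_t(\pi,z)|>\beta_t\big]\le2e^{-t\beta_t^2/(16H^3)}=2e^{-L}.$$
A union bound over the $2^dA^{HS}T$ choices gives failure probability at most $\delta/2$. By linearity in $z$, the bound extends from the vertices of the cube to all of $\mathbb R^E$. ∎

**Proof of Lemma 6.** The contract $x'$ is a convex combination of $x,\iota\in\mathcal X$. For every policy, the agent's utility under $x'$ is $U^{x,\cdot}+V^{x,\cdot}/T$. He weakly prefers $\pi'$ to $\pi$, so by (2.2),
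$$V^{x,\pi}-V^{x,\pi'}\le T\,(U^{x,\pi'}-U^{x,\pi})\le2H/T.$$
Also $V^{x',\pi'}=(1-1/T)V^{x,\pi'}\ge V^{x,\pi'}-H/T$. ∎

### B.3 The Regret Analysis

**Proof of Theorem 1.** Work on the events of Lemmas 3 and 5. The warm start loses at most $(B+2)H$ per episode, for at most $T_1$ episodes.

Let $(\pi,x)$ be the pair chosen in a later episode $t+1$. By Lemma 4, $D^{\pi,x,c}\le2T^{-2}$. By Lemma 6, the episode loses at most $V^*-V^{x,\pi}+3H/T$.

Every optimal pair $(\pi^*,x^*)$ has $D^{\pi^*,x^*,c}\le0$, so by Lemma 4 it is feasible in Step 2. Thus $\hat V_t(\pi,x)\ge\hat V_t(\pi^*,x^*)$, and (4.3) gives
$$V^*-V^{x,\pi}\le\operatorname{err}_t(\pi,\iota-x)-\operatorname{err}_t(\pi^*,\iota-x^*)+2H/T^2.\tag{B.2}$$
By Lemma 5, this is at most $2\eta\beta_t+2H/T^2$. Since $\sum_{t\le n}2\eta\beta_t\le16\eta\sqrt{H^3Ln}$, we have proved (4.2) with $T$ in place of the minimum.

For the other term in the minimum, define on $\Pi\times\mathcal X$
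$$\nu(\pi,x)=\max\Big\{V^*-V^{x,\pi},\ \max_{h,s,a}D_h^{\pi,x,c}(s,a)\Big\}\ge0.$$
It vanishes exactly on optimal pairs, and for fixed $\pi$ it is a maximum of affine functions of $x$. If $\nu(\pi,\cdot)$ has a zero, Hoffman's bound applies. Otherwise it has a positive minimum on the compact set $\mathcal X$. As $\Pi$ is finite, there is a $K>0$, depending only on the instance, such that whenever $\nu(\pi,x)\le1/K$, some optimal pair $(\pi,x^*)$ has $\|x-x^*\|_\infty\le K\nu(\pi,x)$.

Put $C=144\eta^2K^2H^3$ and suppose $t\ge CL$, so that $3\eta K\beta_t\le1$. The chosen pair has
$$\nu\le2\eta\beta_t+2H/T^2\le3\eta\beta_t\le1/K.$$
Apply (B.2) with the nearby optimal pair $(\pi,x^*)$. The two error terms combine to $\operatorname{err}_t(\pi,x^*-x)\le\beta_tK\nu\le\nu/3$. Together with $D^{\pi,x,c}\le2T^{-2}$, this gives $\nu\le\nu/3+2H/T^2$, so $\nu\le3H/T^2$.

Hence episode $t+1$ loses at most $2\eta\beta_t\mathbf 1[t<CL]+6H/T$. Summing over $t$ proves (4.2). ∎

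**Proof of Corollary 1.1.** On a fixed instance, $L$ and $T_1$ are $O(\log(T/\delta))$, and so is (4.2).

The variant uses the same warm start. Consider each power of two $n$ that is at least $A^{HS}$ and at least the length of the warm start. During episodes $n+1,\dots,2n$, solve the programs of Step 2 for $\hat V_n$, one per episode. Post the resulting contract in episodes $2n+1,\dots,4n$.

Until the first result is ready, post zero. This loses at most $4H\max\{T_1,A^{HS}\}$ in total. By the preceding proof, the contract computed from $\hat V_n$ loses at most $2\eta\beta_n\mathbf 1[n<CL]+6H/T$ per episode. Finally, the sum of $2n\cdot2\eta\beta_n=16\eta\sqrt{H^3Ln}$ over powers of two $n\le\min\{T,CL\}$ is at most four times the first term of (4.2). ∎

## C Examples for the Original Statement

Stepwise inducibility with constant $\lambda_s$ asks, for each $h,s,a$, for a set of next states whose probability under $a$ exceeds that under every other action by at least $\lambda_s$. In both examples the actions are *idle* and *work*, idling is free, and $P_0$ is uniform. As in [12], the agent breaks ties in the principal's favour; any remaining tie is broken by a fixed rule.

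**Proof of Proposition 1.** The states are $0$ and $1$. The reward is $1$ on entering state $1$ and $0$ otherwise. Idling leads to state $1$ with probability $1/4$, and working with probability $3/4$. Work costs $1/10$ at step 1 and $2/5$ at step 2. The assumptions hold with $B=1$, $\theta=\varsigma=1/10$, $\kappa=1/4$ and $\lambda_s=1/2$.

At the last step, the recursion of [12] chooses the best one-step contract in each state. The cheapest contract inducing work pays $4/5$ on success and earns $3/20$. The zero contract earns $1/4$. The recursion therefore sets $x_2=0$. Given this, the best first-step contract pays $1/5$ on success, for a total value of $3/5+1/4=34/40$.

Now instead pay only $x_2(1,1)=4/5$. At step 2, work is a best response in state $1$ and gives the agent $1/5$. In state $0$ he idles and gets $0$. This difference makes work a best response at step 1 without further payment. Hence
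$$V^*\ge\frac34+\frac34\cdot\frac3{20}+\frac14\cdot\frac14=\frac{37}{40}.\qquad∎$$

The bonuses in [12, Algorithm 7] do not remove this loss. That solver also sets $x_2=0$ whenever its errors and its bonus for work are too small to close the gap $1/4-3/20$.

**Proof of Proposition 2.** Let $\Delta=\sqrt{S^3/(16T)}\le1/4$, and choose uniform independent signs $\sigma_s$, one for each initial state. From state $s$, idling gives the following outcome distribution.

| Outcome | $1$ | $2$ | $3$ | each $j\ge4$ |
|---|---|---|---|---|
| Probability | $(2+\sigma_s\Delta)\kappa$ | $1/4$ | the remainder | $\kappa$ |

Work costs $3/20$ and adds $\mu=(3\kappa,\ \tfrac14,\ -\tfrac14-3\kappa,\ 0,\dots,0)$ to this distribution. Outcome 2 has reward $1$, and the others have reward $0$.

For large $S$, all probabilities are at least $\kappa$, and we may take $\theta=3/20$ and $\lambda_s=1/4$. For uniform $y\in\mathcal Y$ with $B=S$, the variable $\mu\cdot y$ converges in law to one quarter of the difference of two independent standard exponentials. So $\varsigma$ is bounded below.

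The distribution under work is coordinatewise at least $\frac{5+\sigma_s\Delta}{3}\mu$, with equality at outcome 1. Inducing work requires $\mu\cdot x_1(s)\ge3/20$. Its least expected payment is therefore $1/4+\sigma_s\Delta/20$, attained by paying $1/(20\kappa)\le\eta$ on outcome 1. The principal's best value at $s$ is thus $1/4-\sigma_s\Delta/20$ with work and $1/4$ with idling. Each pair $(t,s)$ at which the wrong action is induced adds at least $\Delta/(20S)$ to the regret.

The agent's response to a contract does not depend on $\sigma$. Flipping $\sigma_s$ moves mass $2\Delta\kappa$ between two outcomes of probability at least $\kappa$, and only in episodes starting at $s$. By the chain rule and $\mathrm{KL}\le\chi^2$, the two laws of the whole history have divergence at most
$$(T/S)\cdot8\Delta^2\kappa=1/2.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So each pair $(t,s)$ is wrong with probability at least $1/4$.

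The fraction of wrong pairs lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$, and the same holds for some fixed $\sigma$. On that event,
$$\operatorname{Reg}(T)\ge\frac{ST}{8}\cdot\frac{\Delta}{20S}=\frac{S^{3/2}\sqrt T}{640}.\qquad∎$$
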